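# False alarms and the unit of measurement in the monitoring of RCA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted least squares CUSUM used to monitor a Random Coefficient Autoregression depends on the unit in which the data are recorded. We ask whether a change of unit can produce an alarm when there is no changepoint, and we derive the limit law of the monitoring statistic maximised over all units. For stationary data and a training sample of size $m$, the maximum of the weighted CUSUM grows like $(\log\log m)^{1/2}$ and has a Gumbel limit, whose constant is explicit in the tail index of the series. The maximum of the standardised CUSUM grows like $(\log m)^{1/2}$ and has a Fréchet limit. For explosive data the maximum grows exponentially. In all these cases some unit gives a false alarm with probability tending to one. We also treat the boundary between the regimes, and show that dividing the data by their training standard deviation destroys size control under nonstationarity. Finally, we construct a detector which is free of the unit and keeps the usual null limits in every regime.

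## 1. Introduction

A price can be quoted in dollars, in cents or as an index. Hospital admissions can be reported as counts or as rates, and logarithms can be taken to any base. None of these choices bears on whether a bubble or an epidemic has begun, so one would like a monitoring procedure to be insensitive to them.

Horváth and Trapani (2023b) adapt the sequential schemes of Chu et al. (1996) and Horváth et al. (2004) to the Random Coefficient Autoregressive (RCA) model
$$y_i=(\beta_0+\epsilon_{i,1})y_{i-1}+\epsilon_{i,2}. \tag{1.1}$$
Their detector cumulates Weighted Least Squares (WLS) residuals, and its null limit is the same whether or not $y_i$ is stationary. This property comes from the weight $1/(1+y_{i-1}^2)$. Weights of this kind are also used by Schick (1996), Hill and Peng (2014) and Horváth and Trapani (2023a). If the data are expressed in a unit $u$, the weight becomes $1/(u^2+y_{i-1}^2)$, up to a constant factor. The existing limit theory holds for each fixed $u$. It does not say whether the conclusions reached in different units agree, and we have found no study of this question.

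The closest results concern the choice of a tuning parameter. Armstrong and Kolesár (2018) maximise a kernel $t$-statistic over bandwidths and obtain a Gumbel limit, using the fact that the limiting process is stationary in the logarithm of the bandwidth. They work with independent observations, bounded scores and a diverging effective sample size. Their theorem is related to those of Darling and Erdős (1956), Eicker (1979) and Jaeschke (1979). Einmahl (1996) showed that the Gumbel limit for the standardised empirical process is lost in two or more dimensions, which is the nearest precedent we know for our Fréchet limit. In our problem the data are dependent and may be heavy tailed, and the maximum runs over both time and unit. It also includes the extreme units, at which the central limit theorem can fail.

*Contributions of this paper*

We obtain four results, all under the null of no change. First, for stationary data and weight exponent $\psi<1/2$, we find the Gumbel limit of the statistic maximised over $0<u<\infty$. Second, we show that the standardised CUSUM ($\psi=1/2$) is far more sensitive to the unit. Its maximum is produced by a single observation near zero or a single burst of large values, and the limit is Fréchet. Both limits are free of nuisance parameters when the series has four moments. Third, we find the exact growth of the logarithm of the maximum in the nonstationary regimes, and prove that under open-ended monitoring the maximum is infinite almost surely. Fourth, we show that standardising the data is not a remedy, and we give one that works.

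Section 2 sets out the model and Section 3 states the limit theorems. Section 4 deals with data-driven units, and Section 5 discusses what is left open. Lemmas and proofs are in Sections A and B.

NOTATION. $W$ is a standard Wiener process, $\Psi(x)=P\{W(1)>x\}$ and $x_+=\max(x,0)$. We write $a\sim b$ when $a/b\to1$. Convergence in probability and in distribution are denoted by $\xrightarrow{\mathcal P}$ and $\xrightarrow{\mathcal D}$.

## 2. Sequential monitoring in an arbitrary unit

Let (1.1) hold for all $i\ge1$, and put $A_i=\beta_0+\epsilon_{i,1}$ and $\gamma=E\log|A_1|$. The stationary, boundary and explosive regimes correspond to $\gamma<0$, $\gamma=0$ and $\gamma>0$. The following assumption, which covers Gaussian errors, is in force throughout.

**Assumption 2.1.** *(i) $\{\epsilon_{i,1}\}$ and $\{\epsilon_{i,2}\}$ are independent i.i.d. sequences with mean zero, variances $\sigma_1^2$ and $\sigma_2^2$, and finite moments of all orders; (ii) $\epsilon_{1,1}$ has a bounded density; (iii) $\epsilon_{1,2}$ has an everywhere positive, Lipschitz density $f$; (iv) if $\gamma<0$, then $y_0$ has the stationary law and is independent of the errors, and if $\gamma\ge0$, then $y_0$ is a nonzero constant.*

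When $\gamma<0$, let $Y$ have the stationary law. If $P\{|A_1|>1\}>0$, the equation $E|A_1|^\kappa=1$ has a unique root $\kappa>0$, and by Kesten (1973) and Goldie (1991, Theorem 4.1)
$$P\{|Y|>x\}\sim C_0x^{-\kappa}\quad\text{as }x\to\infty,\qquad 0<C_0<\infty. \tag{2.1}$$
Otherwise $Y$ has all moments, and we set $\kappa=\infty$.

The training sample is $y_0,\dots,y_m$. Let
$$h_u(y)=\frac{y}{u^2+y^2},\qquad w_u(y)=\frac{y^2}{u^2+y^2}.$$
Applied to the data $y_i/u$, the procedure of Horváth and Trapani (2023b) computes
$$\widehat\beta_m(u)=\frac{\sum_{i=1}^m y_ih_u(y_{i-1})}{\sum_{i=1}^m w_u(y_{i-1})},\qquad \widehat e_i(u)=\big(y_i-\widehat\beta_m(u)y_{i-1}\big)h_u(y_{i-1}),$$
$$\widehat s_m^{\,2}(u)=\frac1m\sum_{i=1}^m\widehat e_i^{\,2}(u),\qquad Z_m(k;u)=\Big|\sum_{i=m+1}^{m+k}\widehat e_i(u)\Big|.$$
An alarm is raised within the horizon $m^*$ if
$$T_{m,\psi}(u)=\sup_{1\le k\le m^*}\frac{Z_m(k;u)}{\widehat s_m(u)\,m^{1/2}g_\psi(k/m)},\qquad g_\psi(t)=t^\psi(1+t)^{1-\psi},$$
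reaches a critical value. This value is a constant for $0\le\psi<1/2$, and is of order $(\log\log m)^{1/2}$ for $\psi=1/2$. We study
$$T^*_{m,\psi}=\sup_{0<u<\infty}T_{m,\psi}(u).$$
Except in Theorem 3.4, we assume that $m^*/m\to m_0\in(0,\infty)$.

As $u$ goes from $0$ to $\infty$, $\widehat\beta_m(u)$ moves from the mean of the ratios $y_i/y_{i-1}$ to the ordinary least squares estimator.

## 3. Asymptotics

### 3.1. The weighted CUSUM under stationarity

Define
$$t_m=\frac{m^*}{m+m^*},\qquad \mathcal P_\psi=\frac{2-2\psi}{1-2\psi},\qquad \Lambda(\kappa)=\frac12+\Big(\frac{(4-\kappa)_+}{12\kappa}\Big)^{1/2},$$
with $\Lambda(\infty)=1/2$.

**Theorem 3.1.** *Let $\gamma<0$ and $0\le\psi<1/2$. Then, for all real $x$,*
$$\lim_{m\to\infty}P\big\{t_m^{2\psi-1}(T^*_{m,\psi})^2\le2\log\log m+2x\big\}=\exp\Big(-\frac{\mathcal P_\psi\Lambda(\kappa)}{\pi}e^{-x}\Big).$$

The two terms of $\Lambda$ have different origins. For $1/m\ll u\ll1$, the variance of the detector comes from the observations of size about $u$. Widely separated units therefore give nearly independent detectors, and this produces the term $1/2$. When $\kappa<4$, the same happens for $1\ll u\ll m^{1/\kappa}$. In a stationary stochastic unit root model ($\beta_0=1$) with positive coefficients we have $\kappa=1$, and small and large units contribute equally.

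### 3.2. The standardised CUSUM under stationarity

The constant $\mathcal P_\psi$ diverges as $\psi\uparrow1/2$. At $\psi=1/2$, both the rate and the type of the limit change.

**Theorem 3.2.** *Let $\gamma<0$. There is a finite constant $K\ge3\sqrt3/(4\pi)$, depending only on the law of $A_1$, such that for all $x>0$*
$$\lim_{m\to\infty}P\big\{T^*_{m,1/2}\le x(\log m)^{1/2}\big\}=\exp(-K/x^2).$$
*If $\kappa\ge4$, then $K=3\sqrt3/(4\pi)$.*

In each fixed unit, a standardised score has moments of all orders. Its supremum over units, however, has a tail of order $x^{-2}$. The standardised CUSUM divides the $k$-th score by about $k^{1/2}$, so the rate reflects the harmonic sum $\sum_{k\le m}1/k$.

### 3.3. Nonstationary regimes and open-ended monitoring

Let $\bar y_0=\max_{0\le i<m}|y_i|$, $\bar y_1=\max_{m\le i<m+m^*}|y_i|$ and $\varsigma^2=\operatorname{Var}(\log|A_1|)$.

**Theorem 3.3.** *Let $\gamma\ge0$ and $0\le\psi\le1/2$. Then $\log T^*_{m,\psi}=2(\log\bar y_1-\log\bar y_0)_++O_P(\log m)$. If $\gamma>0$, then $m^{-1}\log T^*_{m,\psi}\xrightarrow{\mathcal P}2\gamma m_0$. If $\gamma=0$, then*
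$$m^{-1/2}\log T^*_{m,\psi}\xrightarrow{\mathcal D}2\varsigma\Big(\max_{0\le t\le1+m_0}|W(t)|-\max_{0\le t\le1}|W(t)|\Big).$$

By Theorems 3.1–3.3, if $\gamma\ne0$, the probability that some unit gives a false alarm tends to one, for every $\psi$ and every nominal level. That unit depends on the sample, so there is no conflict with the limit theory for a fixed unit. Open-ended monitoring gives a stronger conclusion.

**Theorem 3.4.** *Let $m^*=\infty$. Then $T^*_{m,\psi}=\infty$ almost surely, for every $\gamma$, every $m\ge2$ and every $0\le\psi\le1/2$.*

## 4. Monitoring with a data-driven unit

The obvious way to remove the unit is to divide the data by the standard deviation $\bar u_m$ of the training sample.

**Theorem 4.1.** *Let $0\le\psi<1/2$. For every $c>0$,*
$$\lim_{m\to\infty}P\{T_{m,\psi}(\bar u_m)\ge c\}=\begin{cases}1,&\gamma>0,\\ P\big\{\max_{1\le t\le1+m_0}|W(t)|>\max_{0\le t\le1}|W(t)|\big\},&\gamma=0.\end{cases}$$

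Thus the limiting false alarm rate does not depend on the nominal level. The cause is that $\bar u_m$ is comparable to the largest training observation, so nearly all the others receive negligible weight.

This can be prevented by tying the unit to the start of the sample. Let $\widetilde u_m>0$ be a function of the training sample which is homogeneous of degree one, and put
$$\widehat u_m=\min\big\{\max\{\widetilde u_m,\ |y_0|/\log m\},\ |y_0|\log m\big\}.$$
Then $T_{m,\psi}(\widehat u_m)$ is unchanged when the data are multiplied by a positive constant.

**Theorem 4.2.** *If $\gamma<0$, assume that $\widetilde u_m=u_0+O_P(1/\log m)$ for a constant $u_0>0$. If $\gamma\ge0$, put $u_0=1$. Then, for $0\le\psi\le1/2$,*
$$T_{m,\psi}(\widehat u_m)-T_{m,\psi}(u_0)=O_P\big((\log m)^{-1/2}\big).$$

The median of $|y_0|,\dots,|y_m|$ is an admissible $\widetilde u_m$, because the stationary chain is geometrically mixing and has a positive density (see Section A). The error in Theorem 4.2 is $o_P((\log\log m)^{-1/2})$. Hence the null limits for a fixed unit, including the Darling–Erdős limit, carry over without knowledge of the regime.

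## 5. Discussion and conclusions

The WLS detector is asymptotically pivotal in each fixed unit, but it is not tight across units. The unit should therefore be fixed in advance, or chosen by a rule such as $\widehat u_m$. This matters most for the standardised CUSUM.

Our results have three limitations. For $\kappa<4$, the constant $K$ is identified only as a limit, in Lemma A.8. For $\gamma=0$ and a finite horizon, we show only that $T^*_{m,\psi}$ is polynomially bounded on the event $\bar y_1\le\bar y_0$. Finally, we have not studied power or finite-sample accuracy, and convergence in Theorems 3.1 and 3.2 is likely to be slow.

## A. Preliminary lemmas

We write $\ell=\log m$ and $\Pi_j=A_1\cdots A_j$, with $\Pi_0=1$. The $\sigma$-field $\mathcal F_i$ is generated by $y_0$ and the errors up to time $i$. The positive constants $C$ and $c_1$ may change from line to line. In this section $\gamma<0$.

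The density $f_Y(x)=Ef(x-A_1y_0)$ of $Y$ is bounded, continuous and positive. Fix $0<\theta<\min(\kappa,1/2)$, so that $\varrho=E|A_1|^\theta<1$. Two chains driven by the same errors from $y$ and $y'$ differ by $\Pi_j(y-y')$ at time $j$. Splitting the integral at $|x|=|\Delta|^{-1/2}$ shows that $\int|f(x+\Delta)-f(x)|dx\le C|\Delta|^\theta$. Conditioning on everything except $\epsilon_{j,2}$, we conclude that the $\beta$-mixing coefficients of the chain are $O(\varrho^j)$.

Let $\sigma^2(y)=\sigma_1^2y^2+\sigma_2^2$ and
$$s^2(u)=E\sigma^2(Y)h_u^2(Y),\qquad\mu(u)=Ew_u(Y),\qquad\phi_u=\sigma h_u/s(u).$$
The variables $\xi_i(u)=(y_i-\beta_0y_{i-1})h_u(y_{i-1})/s(u)$ are martingale differences with conditional variance $\phi_u^2(y_{i-1})$. Their conditional $p$-th absolute moment is at most $C_p|\phi_u(y_{i-1})|^p$. Put
$$S_k(u)=\sum_{i=m+1}^{m+k}\xi_i(u),\qquad V_k(u)=\sum_{i=m+1}^{m+k}w_u(y_{i-1}).$$
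A superscript $0$ denotes the corresponding quantity for $1\le i\le m$. Then
$$\frac{Z_m(k;u)}{s(u)}=\Big|S_k(u)-\frac{V_k(u)}{V^0(u)}S^0(u)\Big|. \tag{A.1}$$

We write $v=\log u$ and $v'=\log u'$. Since $\partial_vh_u=-2(1-w_u)h_u$, we have $|\partial_v^j\phi_u|\le C|\phi_u|$ for $j=1,2$. Hence $\rho(v,v')=E\phi_u(Y)\phi_{u'}(Y)$ and the bounded function $\lambda(v)=E(\partial_v\phi_u(Y))^2$ satisfy
$$\rho(v,v+\Delta)=1-\tfrac12\lambda(v)\Delta^2+O(|\Delta|^3),\quad\text{uniformly in }v. \tag{A.2}$$
For $|\nu|<1$ let $r_\nu(\Delta)=\sinh(\nu\Delta)/(\nu\sinh\Delta)$, extended by continuity.

**Lemma A.1.** *(i) As $u,u'\to0$, we have $s^2(u)\sim\pi\sigma_2^2f_Y(0)/(2u)$, $\rho(v,v')\sim r_{1/2}(v-v')$ and $\lambda(v)\to1/4$.*

*(ii) Let $\kappa<4$ and $I_\kappa=\int_0^\infty w_1^2(y)\kappa y^{-\kappa-1}dy$. As $u,u'\to\infty$, we have $s^2(u)\sim\sigma_1^2C_0I_\kappa u^{-\kappa}$, $\rho(v,v')\sim r_{1-\kappa/2}(v-v')$ and $\lambda(v)\to\kappa(4-\kappa)/12$.*

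*(iii) Let $\kappa\ge4$. As $u\to\infty$, $u^4s^2(u)$ is slowly varying, $P\{|Y|>u\}=o(s^2(u))$ and $\lambda(v)\to0$.*

*(iv) If $v\le0\le v'$, then $\rho(v,v')\le Ce^{v/2}$.*

*Proof.* Put $\Gamma=E\sigma^2(Y)h_u(Y)h_{u'}(Y)$. The kernel $h_uh_{u'}$ has integral $\pi/(u+u')$ and is at most $y^{-2}$. Therefore $\Gamma\sim\pi\sigma_2^2f_Y(0)/(u+u')$ as $u,u'\to0$. Also $2\sqrt{uu'}/(u+u')=r_{1/2}(v-v')$.

For $\kappa<4$, partial fractions give
$$I:=\int_0^\infty w_u(y)w_{u'}(y)\kappa y^{-\kappa-1}dy=I_\kappa(uu')^{-\kappa/2}r_{1-\kappa/2}(v-v').$$
For $u\le u'$ we have $I\ge c_1u^{2-\kappa}u'^{-2}$, while a bounded range of $Y$ contributes $O((uu')^{-2})=o(I)$ to $\Gamma$. Since $w_uw_{u'}$ increases in $|y|$, integration by parts and (2.1) give $\Gamma\sim\sigma_1^2C_0I$. The limits of $\lambda$ in (i) and (ii) follow from (A.2) and $r_\nu(\Delta)=1-(1-\nu^2)\Delta^2/6+O(\Delta^4)$.

The function $u^4s^2(u)$ has a finite positive limit if $\kappa>4$, and is asymptotic to $4\sigma_1^2C_0\log u$ if $\kappa=4$. As $u^2|h_u|$ increases in $u$, we have $\rho(v,v')\ge u^2s(u)/(u'^2s(u'))$ for $u\le u'$. Thus $\rho(v,v+\Delta)\to1$, and (iii) follows from (A.2).

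Finally, for $u'\ge1$ we have $\Gamma\le E[\sigma^2(Y)/(u'^2+Y^2)]\le C(\mu(u')+u'^{-2})\le Cs(u')$. This gives (iv). ∎

Define $R(u)=1/u$ for $u\le1$ and $R(u)=s^2(1)/s^2(u)$ for $u\ge1$. Then $\phi_u^2\le CR(u)$, and $n/R(u)$ acts as an effective sample size. A *cell* is an interval $[e^j,e^{j+1}]$ with $j$ an integer. On a cell, $R$ varies by a bounded factor. By Lemma A.1, $R$ is regularly varying with nonzero index at $0$ and at $\infty$. So each interval $[x,2x]$ contains $R(e^j)$ for a bounded number of $j$, and sums of $R$ over cells are geometric.

**Lemma A.2.** *Let $G$ be $\sigma^2h_u^2$, $w_u$ or $w_u^2$. Then $EG(Y)\ge c_1/R(u)$ and $\operatorname{Var}\big(\sum_{i=1}^nG(y_i)\big)\le CnR(u)(EG(Y))^2$.*

*Proof.* The lower bound is clear for $u\le1$. For $u\ge1$ it follows from $h_u^2\le w_u^2+u^{-4}$ and $u^4Ew_u^2(Y)\ge Ew_1^2(Y)$.

For $u\ge1$, $G$ is bounded and $|G(y)-G(y')|\le C|(y-y')/u|^\theta$. Compare the chain with one started from an independent copy of $y_0$. This gives
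$$|\operatorname{Cov}(G(y_0),G(y_j))|\le C\varrho^jE\big[G(Y)(1+|Y/u|^\theta)\big]\le C\varrho^j\big(EG(Y)+u^{-\min(\kappa,4)}\big)\le C\varrho^jEG(Y),$$
which suffices.

For $u\le1$, let $|\chi(x)|\le C/(1+x^2)$. The function
$$y\mapsto E[\chi(y_1/u)\mid y_0=y]=u\int\chi(x)Ef(ux-A_1y)\,dx$$
has supremum norm and Lipschitz constant at most $Cu$. The same comparison bounds the autocovariances of $\chi(y_i/u)$ by $Cu^2\varrho^j$ for $j\ge1$, and its variance is at most $Cu$. The functions $1-w_u$, $1-w_u^2$ and $u^2h_u^2$ all have the form $\chi(y/u)$, so the claim follows from Lemma A.1(i). ∎

The next lemma concerns sums $\sum_{i=m+1}^{m+k}\xi_i(U)\chi_t(y_{i-1})$, $0\le t\le1$. Here $\chi_t$ is continuously differentiable in $t$, and $|\chi_t|+|\partial_t\chi_t|\le b1_D$ for a constant $b$ and a set $D$. Let $\mathcal S_n$ be the supremum of their absolute values over $k\le n$ and $t$. Examples are $S_k(u)$ and $\partial_vS_k(u)$, with $u$ ranging over a cell containing $U$.

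**Lemma A.3.** *With $R=R(U)$ and constants depending on $b$,*
$$E\mathcal S_n^2\le CnE\phi_U^2(Y)1_D(Y), \tag{A.3}$$
$$E\mathcal S_n^p\le C(n^{p/2}+nR^{p/2-1})\quad\text{for }2\le p\le4, \tag{A.4}$$
$$P\{\mathcal S_n>x\sqrt n\}\le C(R/n+x^{-6})\quad\text{if }R\le n. \tag{A.5}$$
*If $2<p\le4$, $p\psi<1$, $R\le m$ and $n\le m^*$, then*
$$E\max_{k\le n}\Big(\frac{\mathcal S_k}{m^{1/2}(k/m)^\psi}\Big)^p\le C(n/m)^{1-p\psi}. \tag{A.6}$$

*Proof.* Since $\sup_t|F(t)|^p\le C\int_0^1(|F|^p+|F'|^p)dt$, it suffices to bound moments for a fixed multiplier. Let $\Phi_n=\sum_{i=m+1}^{m+n}\phi_U^2(y_{i-1})$. The Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11) gives
$$E\mathcal S_n^p\le C\big(E\Phi_n^{p/2}+nE|\phi_U(Y)|^p\big),\qquad p\ge2,$$
and $E|\phi_U(Y)|^p\le CR^{p/2-1}$. Taking $p=2$ and retaining the indicator gives (A.3).

We have $E\Phi_n=n$ and, by Lemma A.2, $E\Phi_n^2\le n^2+CnR$. Interpolation between these moments gives (A.4).

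For (A.5), multiply the $k$-th summand by the predictable indicator $1\{\Phi_k\le2n\}$. This alters the sums with probability at most $CR/n$, and the altered supremum has sixth moment at most $Cn^3$. Summing (A.4) over dyadic values of $k$ gives (A.6). ∎

We say that $u$ lies *beyond* $U$ if $u\le U<1$ or $u\ge U>1$. In the first case put $s_U(u)=s(U)$ and $\omega_U(y)=U^2/y^2$. In the second put $s_U(u)=s(U)U^2/u^2$ and $\omega_U(y)=y^2/U^2$. Then
$$\frac{h_u(y)}{s_U(u)}=\frac{h_U(y)}{s(U)}\cdot\frac{1+\omega_U(y)}{1+t\omega_U(y)},\qquad t=\min(u^2/U^2,U^2/u^2).$$
Define
$$H_n(U)=\max_{k\le n}\ \sup_{u\text{ beyond }U}\ |S_k(u)|\,s(u)/s_U(u).$$
If only the summands with $\omega_U(y_{i-1})\le M$ are kept, Lemma A.3 applies to $H_n(U)$ with $b=(1+M)^2$. The function $s(u)$ decreases and $u^2s(u)$ increases. Hence $H_n(U)$ dominates $|S_k(u)|$ for $k\le n$ and $u$ beyond $U$, and it decreases as $U$ moves away from $1$.

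**Lemma A.4.** *(i) If $R(U)\ge nx^2$, then $P\{H_n(U)>x\sqrt n\}\le Cx^{-2}$. (ii) This probability is $o(x^{-2})$, uniformly in $n$, if $x\to\infty$ and $R(U)/(nx^2)\to\infty$. When $U>1$ and $\kappa\ge4$, it is enough that $R(U)/(nx^2)$ stays away from zero.*

*Proof.* Put $\alpha=1$ if $U<1$, and $\alpha=\min(\kappa,4)$ if $U>1$. Boundedness of $f_Y$ and the tail of $Y$ give
$$P\{\omega_U(Y)>M\}\le CM^{-\alpha/2}/R(U),\qquad M>0. \tag{A.7}$$
Part (i) follows from (A.7) with $M=1$ and (A.3).

Suppose that $U<1$ or $\kappa<4$. Use $|h_U(y)|\le1/|y|$ if $U<1$, and $|h_U(y)|\le|y|/U^2$ if $U>1$. For $M\le1$ this gives
$$E\phi_U^2(Y)1\{\omega_U(Y)\le M\}\le CM^{c_1}+o(1)\quad\text{as }R(U)\to\infty. \tag{A.8}$$
By (A.3), (A.7) and (A.8), $\limsup x^2P\{H_n(U)>x\sqrt n\}\le CM^{c_1}$. Now let $M\to0$.

If $U>1$ and $\kappa\ge4$, monotonicity lets us assume that $R(U)=\varepsilon nx^2$, with $\varepsilon$ arbitrarily small. Truncate at $M=1$. Lemma A.1(iii) and (A.4) with $p=4$ bound the probability by $o(x^{-2})+C\varepsilon x^{-2}$. ∎

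For $1\le N<m$, let $\mathcal C_N=\{u:R(u)\le m/N\}=[u_-,u_+]$. This interval meets $O(\ell)$ cells.

**Lemma A.5.** *Let $0<\delta\le1/2$. Outside an event of probability at most $C\delta^{-4}/N$, the following hold.*

*(i) For $u\in\mathcal C_N$, $|\widehat s_m(u)/s(u)-1|\le\delta$ and $|V^0(u)/(m\mu(u))-1|\le\delta$.*

*(ii) If $\psi<1/2$, then $|V_k(u)/V^0(u)-k/m|\le\delta(k/m)^\psi$ for $u\in\mathcal C_N$ and $k\le m^*$.*

*(iii) For $U=u_\pm$ and $u$ beyond $U$, $\widehat s_m(u)\ge s_U(u)/2$.*

*Moreover,*
$$\max_{k\le m^*}\sup_{u\in\mathcal C_1}\frac{V_k(u)}{\mu(u)\sqrt{mk}}=O_P(\log\ell). \tag{A.9}$$

*Proof.* By Lemma A.2 and $E\xi_i^4\le CR$, both $\sum_{i\le m}\xi_i^2$ and $V^0/\mu$ have mean $m$ and variance at most $CmR$. Similarly,
$$P\{|V_k/\mu-k|>\delta m(k/m)^\psi\}\le C\delta^{-2}(k/m)^{1-2\psi}R/m.$$
Sum the Chebyshev bounds over a grid of mesh $\delta$ in $v$, and over $k_1=1$, $k_{j+1}=\lceil(1+\delta)k_j\rceil$. The total is at most $C\delta^{-4}/N$. All these quantities change by a factor $1+O(\delta)$ between grid points in $v$, and $V_k$ increases in $k$. So the bounds extend to all $u$ and $k$, with $C\delta$ in place of $\delta$.

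Since $w_u\le1$, the triangle inequality gives
$$\Big|\frac{\widehat s_m}{s}-\Big(\frac1m\sum_{i\le m}\xi_i^2\Big)^{1/2}\Big|\le\frac{|S^0|}{\sqrt{mV^0}}\le\frac{C|S^0|\sqrt R}{m}.$$
By (A.3), the right side exceeds $\delta$ somewhere on $\mathcal C_N$ with probability at most $C\delta^{-2}/N$. Rescaling $\delta$ proves (i) and (ii).

Next, $m\widehat s_m^{\,2}(u)\ge Q(u):=\min_\beta\sum_{i\le m}(y_i-\beta y_{i-1})^2h_u^2(y_{i-1})$. For $u$ beyond $U$,
$$\frac{Q(u)}{s_U^2(u)}\ge\frac{Q(U)}{s^2(U)}=\sum_{i\le m}\xi_i^2(U)-\frac{\big(\sum_{i\le m}\xi_i(U)w_U(y_{i-1})\big)^2}{\sum_{i\le m}w_U^2(y_{i-1})}.$$
The last numerator has mean at most $m$. By Lemma A.2, the denominator exceeds $c_1N$ with probability at least $1-C/N$. This proves (iii).

For (A.9), it suffices to consider dyadic $k$ and one $u$ in each cell. The ratio has mean $\sqrt{k/m}$ and variance at most $CR/m$. Chebyshev's inequality gives $O_P(1)$ for the cells with $R\le m/\ell$. There are $O(\log\ell)$ other cells, and in each the means have a bounded sum over $k$. ∎

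From now on $N_m=\ell^{\log\log\ell}$, which exceeds every power of $\ell$. Let $B(t,v)$ be a centred Gaussian field with covariance $\min(t,t')\rho(v,v')$. For $\psi<1/2$, put
$$T^\circ_m=\max_{k\le m^*}\sup_{u\in\mathcal C_{N_m}}\frac{|S_k(u)-(k/m)S^0(u)|}{m^{1/2}g_\psi(k/m)},\qquad \mathcal G_m=\sup_{0<t\le1}\ \sup_{e^v\in\mathcal C_{N_m}}\frac{|B(t,v)|}{t^\psi}.$$
The first two $v$-derivatives of $B(\cdot,v)$ are Wiener processes with bounded variance parameters. We may therefore take $v\mapsto B(t,v)/t^\psi$ to be continuously differentiable as a map into $C[0,1]$.

**Lemma A.6.** *Let $\psi<1/2$. Uniformly in $c$,*
$$P\{\mathcal G_m\le c-\ell^{-1/2}\}-o(1)\le P\{t_m^{\psi-1/2}T_m^\circ\le c\}\le P\{\mathcal G_m\le c+\ell^{-1/2}\}+o(1).$$

*Proof.* We first discretise. Let $q$ be a large constant and $\Delta=\ell^{-8q}$. Discard the indices $k\le m\ell^{-q}$, and round $v$ and $k/m$ to grids of mesh about $\Delta$. The errors are as follows.

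- By (A.6) and (A.3), the discarded indices contribute $O_P(\ell^{1-c_1q})$.
- By the same bounds for the derivatives, rounding $v$ costs $O_P(\Delta\ell^{1/2})$.
- By (A.4) with $p=4$, the largest oscillation of $m^{-1/2}S_k(u)$ between grid points in $k$ is $O_P((\ell\Delta+\ell/N_m)^{1/4})$. On the retained range $1/g_\psi\le\ell^{q/2}$ and $|(1/g_\psi)'|\le C\ell^{2q}$.

For large $q$ the total error is $O_P(1/\ell)$. The same estimates hold for the Gaussian field with the same covariance.

We now use Lindeberg's method with a variance completion, in the manner of Bolthausen (1982). The values on the grid form a vector $\mathbf X=\sum_{i\le n}\mathbf x_i$ of dimension at most $\ell^C$, where $n=m+m^*$. The $\mathbf x_i$ are martingale differences with $\sum E\|\mathbf x_i\|^3\le\ell^CN_m^{-1/2}$. Let $\Sigma_i=\sum_{j\le i}E(\mathbf x_j\mathbf x_j^\top\mid\mathcal F_{j-1})$ and $\Sigma=E\Sigma_n$.

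For units on the grid, both $\sup|\phi_u\phi_{u'}|$ and $E\phi_u^2(Y)\phi_{u'}^2(Y)$ are at most $Cm/N_m$. By geometric mixing, a sum of at most $n$ consecutive values of $\phi_u(y_i)\phi_{u'}(y_i)$ has variance at most $Cm^2\ell/N_m$. Hence $E\|\Sigma_n-\Sigma\|^2\le\ell^C/N_m$.

Put $\delta=N_m^{-1/8}$, and multiply $\mathbf x_i$ by the predictable indicator of $\{\Sigma_i\preceq\Sigma+\delta^2I\}$, keeping the same notation. Outside an event of probability $\ell^CN_m^{-1/2}$, nothing changes and $\|\Sigma_n-\Sigma\|\le\delta^2$. Let $F$ take values in $[0,1]$ and have Lipschitz constant $\ell$. Let $F_i$ be its convolution with the normal law of covariance $\Sigma+2\delta^2I-\Sigma_i$.

Then $F_i$ is $\mathcal F_{i-1}$-measurable, and its third directional derivatives are at most $C\ell\delta^{-2}$. Also, $F_{i-1}$ is the convolution of $F_i$ with the normal law of covariance $\Sigma_i-\Sigma_{i-1}$. Taylor's formula gives
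$$\Big|EF_i\Big(\sum_{j\le i}\mathbf x_j\Big)-EF_{i-1}\Big(\sum_{j<i}\mathbf x_j\Big)\Big|\le C\ell\delta^{-2}E\|\mathbf x_i\|^3.$$
Sum over $i$ and remove the smoothing, which costs $\ell^C\delta$. We obtain $|EF(\mathbf X)-EF(\mathbf G)|\le\ell^CN_m^{-1/8}\to0$, where $\mathbf G$ is centred normal with covariance $\Sigma$. We apply this to functions of the maximum norm.

Finally, the field $(S_k(u)-(k/m)S^0(u))/(m^{1/2}(1+k/m))$ has exactly the covariance of $B(k/(m+k),v)$. Brownian scaling completes the proof. ∎

**Lemma A.7.** *Let $\psi<1/2$ and $c=(2\log\ell+2x+o(1))^{1/2}$. Then $P\{\mathcal G_m\le c\}\to\exp(-\mathcal P_\psi\Lambda(\kappa)e^{-x}/\pi)$.*

*Proof.* Let $\mathcal M(v)=\sup_{0<t\le1}B(t,v)/t^\psi$. For $0\le a<1/2$, the process $W$ crosses the line $c(1-a+at)$ on $[0,1]$ with probability
$$\Psi(c)+e^{-2a(1-a)c^2}\Psi((1-2a)c)\sim\mathcal P_a\Psi(c).$$
The curve $t^\psi$ lies below its tangent at $1$, and above its chord on $[t_0,1]$. The range $t\le t_0<1$ is negligible by Borell's inequality. Letting $t_0\uparrow1$ gives
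$$P\{\mathcal M(v)>c\}\sim\mathcal P_\psi\Psi(c). \tag{A.10}$$
For an interval $J$, put $p_J=P\{\sup_J\mathcal M>c\}$ and $L(J)=\int_J\lambda^{1/2}(v)dv$.

*Upper bound.* We use a form of the upcrossing bound (cf. Davies, 1977). The process $\mathcal M$ is locally Lipschitz. Where it is differentiable, $\mathcal M'(v)=\partial_vB(t,v)/t^\psi$, evaluated at the first maximiser $t$. Since $E\phi_u(Y)\partial_v\phi_u(Y)=0$, the process $\partial_vB(\cdot,v)$ is independent of $B(\cdot,v)$. So the conditional mean of $\mathcal M'(v)_+$ given $B(\cdot,v)$ is at most $(\lambda(v)/2\pi)^{1/2}$.

If $\mathcal M$ rises from $c-\varepsilon/c$ to $c$ within $J$, then $\int_J\mathcal M'_+1\{c-\varepsilon/c<\mathcal M<c\}dv\ge\varepsilon/c$. Apply Markov's inequality and (A.10), and let $\varepsilon\to0$. This gives
$$p_J\le(1+o(1))\,\mathcal P_\psi\frac{L(J)}{2\pi}e^{-c^2/2}+o(1). \tag{A.11}$$

*Blocks.* The range of $v$ has endpoints $-\ell+o(\ell)$ and $\ell/\min(\kappa,4)+o(\ell)$. Remove $|v|\le\sqrt\ell$, and remove all $v>0$ if $\kappa\ge4$. For a fixed $n$, cut each remaining side into $n$ equal blocks, separated by gaps of length $\sqrt\ell$. By (A.11) and Lemma A.1, the removed intervals are negligible. For each block,
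$$\frac{L(J)}{2\pi}e^{-c^2/2}\to\tau_J=O(1/n),\qquad\sum_J\tau_J=\frac{\Lambda(\kappa)e^{-x}}{2\pi}.$$

*Lower bound.* Let $r_\nu$ be the limiting correlation on a block $J$. For $\varepsilon>0$ and large $m$, we have $\rho(v,v')\le r_\nu((1-\varepsilon)(v-v'))$ on $J$. Near the diagonal this follows from (A.2). Away from it, it follows from Lemma A.1, because $(\log r_\nu)'(\Delta)$ is negative for $\Delta>0$ and tends to $|\nu|-1$.

We use the following result (Leadbetter et al., 1983, Section 8.2). Suppose a standard stationary Gaussian process has correlation $1-\lambda\Delta^2/2+o(\Delta^2)$ at zero and $o(1/\log\Delta)$ at infinity. If $T\to\infty$ and $T\lambda^{1/2}e^{-c^2/2}/(2\pi)\to\tau$, then it stays below $c$ on $[0,T]$ with limiting probability $e^{-\tau}$. Together with Slepian's inequality, this gives, for each $z$,
$$\liminf P\{\max_JB(1,v)>c-z/c\}\ge1-\exp(-\tau_Je^z).$$

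The bridges $B(t,v)-tB(1,v)$ are independent of $B(1,\cdot)$. Suppose that $B(1,\cdot)$ attains its maximum $c-z/c$ over $J$ at $v^*$, with $z>0$. Then $B(t,v^*)$ crosses the tangent $c(1-\psi+\psi t)$ with conditional probability $e^{-(2-2\psi)z}$. Let $\mathcal E$ be exponential with rate $2-2\psi$, so that $Ee^{\mathcal E}=\mathcal P_\psi$. Fatou's lemma yields
$$\liminf p_J\ge E\big[1-\exp(-\tau_Je^{\mathcal E})\big],$$
and the right side is asymptotic to $\mathcal P_\psi\tau_J$ as $n\to\infty$.

*Conclusion.* Gaussian variables with nonnegative correlations are associated (Pitt, 1982). So the events that $B/t^\psi$ exceeds $c$ on a block and that it falls below $-c$ there are negatively correlated. Their union thus has probability between $2p_J-p_J^2$ and $2p_J$.

By Lemma A.1, correlations between different blocks are $O(e^{-c_1\sqrt\ell})$. Discretise as in Lemma A.6, and use $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$, with $\Sigma'$ the block diagonal part of the covariance matrix $\Sigma$. This couples the block suprema with independent copies, up to an error $O_P(1/\ell)$. Multiply over blocks, and let $m\to\infty$ and then $n\to\infty$. ∎

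**Lemma A.8.** *Let $\Xi_n=\max_{k\le n}\sup_{u>0}|S_k(u)|$.*

*(i) If $x\ge2$ and $\log(2n)\le x^4$, then $P\{\Xi_n>x\sqrt n\}\le Cx^{-2}$.*

*(ii) If $n,x\to\infty$ with $\log n=o(x^4)$, then $x^2P\{\Xi_n>x\sqrt n\}\to K$, where $K$ has the properties stated in Theorem 3.2.*

*Proof.* By stationarity we may number the summands $1,\dots,n$. Use (A.5) on the cells with $R\le nx^{-4}$, and (A.4) with $p=4$ on the others. For $\varepsilon>0$ this gives
$$P\Big\{\max_{k\le n}\sup_{R(u)\le\varepsilon nx^2}|S_k(u)|>x\sqrt n\Big\}\le C\Big(\frac{\varepsilon}{x^2}+\frac{\log x}{x^4}+\frac{\log(2n)}{x^6}\Big). \tag{A.12}$$
Taking $\varepsilon=1$ and using Lemma A.4(i) proves (i).

*Truncation.* Put $U_-=1/(nx^2)$, and define $U_+$ by $s^{-2}(U_+)=nx^2$. For integers $a,b\ge2$, let $D_-=\{|y|\le bU_-\}$ and $D_+=\{|y|>U_+/b\}$. If $\kappa\ge4$, take $D_+$ to be empty. Set $F_n=0$ and, for $0\le j<n$,
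$$F_j=\frac1{x\sqrt n}\max_\pm\max_{j<k\le n}\sup_{1/a\le t\le a}\Big|\sum_{i=j+1}^k\xi_i(tU_\pm)1_{D_\pm}(y_{i-1})\Big|.$$
Units between the two windows are controlled by (A.12), and units beyond them by Lemma A.4(ii). When $\kappa\ge4$, that lemma also covers the upper window. The summands removed inside the windows are controlled by (A.3) and (A.8). Hence, for $\eta>0$,
$$\limsup x^2P\{|\Xi_n/(x\sqrt n)-F_0|>\eta\}\le\delta_{a,b}(\eta),\qquad\lim_{a\to\infty}\limsup_{b\to\infty}\delta_{a,b}(\eta)=0, \tag{A.13}$$
where $\delta_{a,b}$ does not depend on the sequence $(n,x)$.

*The truncated statistic.* We use the telescoping device for cluster functionals (cf. Segers, 2003). Since $F_j=F_{j+1}$ unless $y_j\in D_-\cup D_+$, for $z>0$
$$P\{F_0>z\}=\sum_\pm P\{Y\in D_\pm\}\sum_{j=0}^{n-1}E\big[1\{F_j>z\}-1\{F_{j+1}>z\}\mid y_j\in D_\pm\big].$$
Here $nx^2P\{Y\in D_-\}\to2bf_Y(0)$ and, if $\kappa<4$, $nx^2P\{Y\in D_+\}\to b^\kappa/(\sigma_1^2I_\kappa)$. We find the limits of the conditional expectations for $j=0$. The same argument applies whenever $n-j\to\infty$.

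Given $y_0$, a later visit to $D_-$ has probability $O(nU_-)=o(1)$. The variable $y_i-\Pi_iy_0$ is independent of $y_0$. Its modulus is stochastically dominated by the stationary solution of the recursion with coefficients $(|A_i|,|\epsilon_{i,2}|)$, which also satisfies (2.1), with another constant. For $\kappa<4$ and $q\ge1$, it follows that
$$P\{y_i\in D_+\text{ for some }q\le i\le n\mid y_0\in D_\pm\}\le C\varrho^qE\big[|by_0/U_+|^\theta\mid y_0\in D_\pm\big]+O(x^{-2}).$$
The expectation tends to zero for $D_-$ and is bounded for $D_+$.

Given $y_0\in D_-$, therefore, only the first summand survives, and $y_0/U_-$ is asymptotically uniform on $[-b,b]$. By Lemma A.1(i), the contribution of $D_-$ to $x^2P\{F_0>z\}$ tends to
$$\nu^-_{a,b}(z)=f_Y(0)\int_{-b}^bP\Big\{\frac{2\epsilon_{1,2}^2}{\pi\sigma_2^2f_Y(0)}\sup_{1/a\le t\le a}\frac{ty^2}{(t^2+y^2)^2}>z^2\Big\}dy.$$

Given $y_0\in D_+$, only the first $q$ summands survive, up to probability $C\varrho^q+o(1)$. Moreover $y_i/y_0\to\Pi_i$ for each $i$, and $b|y_0|/U_+$ converges in law to a variable $\zeta$ which is independent of the errors and has $P\{\zeta>y\}=y^{-\kappa}$ for $y\ge1$. So $(F_0,F_1)$ converges in law to $(\bar F_0,\bar F_1)$, where
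$$\bar F_j=\sup_{k>j}\sup_{1/a\le t\le a}t^{\kappa/2}\Big|\sum_{i=j+1}^k\epsilon_{i,1}w_{bt}(\zeta\Pi_{i-1})1\{|\zeta\Pi_{i-1}|>1\}\Big|.$$
For $z$ outside a countable set, the contribution of $D_+$ tends to
$$\nu^+_{a,b}(z)=\frac{b^\kappa}{\sigma_1^2I_\kappa}\big(P\{\bar F_0>z\}-P\{\bar F_1>z\}\big).$$
This depends only on the law of $A_1$. It is nonnegative, being the limit of $x^2P\{F_0>z\}$ when $D_-$ is omitted. For $\kappa\ge4$ we put $\nu^+_{a,b}=0$.

*Removing the truncation.* Let $\overline K$ and $\underline K$ be the supremum and the infimum of the limit points of $x^2P\{\Xi_n>x\sqrt n\}$, over all sequences allowed in (ii). They are finite by (i). The class of sequences is unchanged when $x$ is multiplied by a constant. Choose $z$ outside the exceptional sets for all $a,b$. Then (A.13) gives, for $\eta<z$,
$$\frac{\overline K}{(z+\eta)^2}-\delta_{a,b}(\eta)\le\nu^-_{a,b}(z)+\nu^+_{a,b}(z)\le\frac{\underline K}{(z-\eta)^2}+\delta_{a,b}(\eta).$$
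Let $b\to\infty$, then $a\to\infty$, then $\eta\to0$. We find that $\overline K=\underline K=:K$ and
$$K=z^2\lim_{a\to\infty}\limsup_{b\to\infty}\big(\nu^-_{a,b}(z)+\nu^+_{a,b}(z)\big).$$
Finally, $\sup_{t>0}ty^2/(t^2+y^2)^2=3\sqrt3/(16|y|)$. Monotone convergence gives $z^2\nu^-_{a,b}(z)\to3\sqrt3/(4\pi)$. ∎

**B. Proofs**

We start with a bound for the extreme units when $\gamma<0$. Fix $N$ and $M$, and let $U=u_\pm$ be an endpoint of $\mathcal C_N$. By (A.7), outside an event of probability $CNM^{-c_1}$ we have $\omega_U(y_i)\le M$ for all $i<m+m^*$. For $u$ beyond $U$, the ratios $w_u(y_i)/w_U(y_i)$ then differ from one another by a factor of at most $1+M$. On the event of Lemma A.5, (A.1) gives
$$\frac{Z_m(k;u)}{\widehat s_m(u)}\le2H_k(U)+2(1+M)\frac{V_k(U)}{V^0(U)}H^0(U). \tag{B.1}$$
On this event $H_k(U)$ and $H^0(U)$ equal their truncated versions, to which Lemma A.3 applies. The excluded events have arbitrarily small probability if we take $N$, and then $M$, large.

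*Proof of Theorem 3.1.* Choose $2<p\le4$ with $p\psi<1$, and apply Lemma A.5 with $\delta=1/2$ and fixed $N$. By (B.1), (A.3) and (A.6), the units outside $\mathcal C_N$ contribute $O_P(1)$.

The set $\mathcal C_N\setminus\mathcal C_{N_m}$ meets $O(\log N_m)$ cells. By (A.1), (A.4) and (A.6), it contributes $O_P((\log N_m)^{1/p})$, which is $o_P((\log\ell)^{1/2})$.

Now apply Lemma A.5 with $N=N_m$ and $\delta=1/\ell$. Both $T_m^\circ$ and $m^{-1/2}\sup_{\mathcal C_1}|S^0|$ are $O_P(\ell^{1/2})$ by Lemma A.3. Hence
$$\sup_{u\in\mathcal C_{N_m}}T_{m,\psi}(u)=T_m^\circ+O_P(\ell^{-1/2}).$$
The theorem follows from Lemmas A.6 and A.7. ∎

*Proof of Theorem 3.2.* Write $\|S_k\|=\sup_{u>0}|S_k(u)|$. Since $mg_{1/2}^2(k/m)=k(1+k/m)$, we first show that
$$\mathcal T_m=\max_{k\le m^*}\frac{\|S_k\|}{\sqrt{k(1+k/m)\ell}}\quad\text{satisfies}\quad P\{\mathcal T_m\le x\}\to e^{-K/x^2}. \tag{B.2}$$
Fix $q>1$ and put $k_j=\lfloor q^j\rfloor$. Let $j_0=\lceil\sqrt\ell\rceil$, and let $j_1$ be the largest $j$ with $k_j\le m/\ell$. The indices $k\le k_{j_0}$ and $k>k_{j_1}$ fall in $O(\sqrt\ell)$ dyadic ranges, so they contribute $o_P(1)$ by Lemma A.8(i). For the remaining indices, $1+k/m\to1$ uniformly. Put
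$$\zeta_j=\max_{k_{j-1}<k\le k_j}\frac{\|S_k-S_{k_{j-1}}\|}{\sqrt{k_j\ell}},\qquad\vartheta_j=\frac{\|S_{k_j}\|}{\sqrt{k_j\ell}},\qquad\zeta^*=\max_{j_0<j\le j_1}\zeta_j.$$

Define $\zeta_j'$ like $\zeta_j$, but omitting the first $\lfloor k_j^{1/2}\rfloor$ summands of the block. Lemma A.8 gives $\max_j|\zeta_j-\zeta_j'|=o_P(1)$ and, uniformly in $j_0<j\le j_1$,
$$\ell P\{\zeta_j'>x\}\to K(1-1/q)/x^2.$$
By mixing, $\zeta_j'$ is independent of the earlier blocks, up to a total variation error $C\varrho^{\sqrt{k_j}}$. As $j_1-j_0\sim\ell/\log q$, we obtain
$$P\{\zeta^*\le x\}\to\exp\Big(-\frac{K(1-1/q)}{x^2\log q}\Big).$$

For the same reasons, $\sum_jP\{\zeta_j'>\eta/2,\ \vartheta_{j-1}>\eta\}=O(1/\ell)$ for each $\eta>0$. So, with probability tending to one, $\vartheta_{j_0}\le\eta$ and $\min(\zeta_j,\vartheta_{j-1})\le\eta$ for all $j_0<j\le j_1$. Since $\vartheta_j\le q^{-1/3}\vartheta_{j-1}+\zeta_j$, induction gives $\vartheta_j\le\zeta^*+\eta/(1-q^{-1/3})$.

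The maximum of $\|S_k\|/\sqrt{k\ell}$ over block $j$ lies between $\zeta_j-\vartheta_{j-1}$ and $\vartheta_{j-1}+q\zeta_j$. The maximum over all blocks therefore lies between $\zeta^*-\eta$ and $q\zeta^*+C_q\eta$. Letting $\eta\to0$ and then $q\downarrow1$ proves (B.2).

We now pass to $T^*_{m,1/2}$. Fix $\delta$, $N$ and $M$. We claim that
$$\max_{k\le m^*}H_k(u_\pm)/\sqrt k=o_P(\ell^{1/2}).$$
For dyadic $n\le m/\ell^2$, Lemma A.4(ii) gives $P\{H_n(u_\pm)>\eta\sqrt{n\ell}\}=o(1/\ell)$ uniformly. By truncation and (A.3), the other $O(\log\ell)$ dyadic ranges contribute $O_P((\log\ell)^{1/2})$. This proves the claim.

Hence the units outside $\mathcal C_N$ are negligible in $\mathcal T_m$. By (B.1) and (A.9), they are also negligible in $\ell^{-1/2}T^*_{m,1/2}$. On $\mathcal C_N$, (A.9) and (A.4) with $p=4$ give
$$\max_{k\le m^*}\sup_u\frac{V_k(u)|S^0(u)|}{V^0(u)\sqrt k}=O_P(\ell^{1/4}\log\ell).$$
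By (A.1) and Lemma A.5(i), $\ell^{-1/2}T^*_{m,1/2}$ lies between $\mathcal T_m/(1+\delta)$ and $\mathcal T_m/(1-\delta)$, up to $o_P(1)$, outside an event of arbitrarily small probability. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 3.3.* We have $y_i=\Pi_iy_0+\sum_{j=1}^i(\Pi_i/\Pi_j)\epsilon_{j,2}$. Put $X_i=\max_{1\le j\le i}\log|\Pi_i/\Pi_j|\ge0$. Then $|y_i|\le e^{X_i}(|A_1y_0|+\sum_{j\le i}|\epsilon_{j,2}|)$. Given the $A_j$, the density of $y_i$ is at most $Ce^{-X_i}$. Therefore
$$\max_{1\le i\le m+m^*}\big|\log|y_i|-X_i\big|\le C\ell\quad\text{with probability tending to one}. \tag{B.3}$$
The sequence $X_i$ is a reflected random walk, and its steps have finite variance by Assumption 2.1(i)–(ii). If $\gamma>0$, then $X_{\lceil mt\rceil}/m\to\gamma t$ uniformly on bounded intervals. If $\gamma=0$, the theorems of Donsker and Lévy show that $X_{\lceil mt\rceil}/\sqrt m$ converges weakly to $\varsigma|W(t)|$.

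Put $d_i=y_i/y_{i-1}$. Then $\widehat e_i(u)=w_u(y_{i-1})(d_i-\widehat\beta_m(u))$, and $\widehat\beta_m(u)$ is a weighted mean of $d_1,\dots,d_m$. Given $\mathcal F_{i-1}$, the variable $d_i$ has a bounded density. Together with (B.3), this shows that with probability tending to one
$$m^{-2}\le|d_i|\le m^C,\qquad|d_{i+1}-d_i|\ge m^{-2}\qquad\text{for all }i\le m+m^*.$$

On this event, for every $u$, consecutive weights differ by a factor of at most $m^C$. Also, of any two consecutive values of $|d_i-\widehat\beta_m(u)|$, one is at least $m^{-2}/2$. So in each of the two periods, the largest $|\widehat e_i(u)|$ is within a factor $m^C$ of the largest weight. Moreover, $\widehat s_m(u)$ and $\max_kZ_m(k;u)$ are within a factor $Cm$ of these largest residuals. Thus
$$\sup_{u>0}\Big|\log T_{m,\psi}(u)-\log\frac{w_u(\bar y_1)}{w_u(\bar y_0)}\Big|=O_P(\ell). \tag{B.4}$$
Since $\sup_uw_u(\bar y_1)/w_u(\bar y_0)=\max(1,\bar y_1^2/\bar y_0^2)$, the theorem follows from (B.3), (B.4) and the limits of $X$. ∎

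*Proof of Theorem 3.4.* For each fixed $k$, let $u\to0$ and $u\to\infty$ in $Z_m(k;u)/\widehat s_m(u)$. The limits are the absolute CUSUMs of $d_i-\widehat\beta_m(0+)$ and of $y_{i-1}^2(d_i-\widehat\beta_m(\infty))$, each divided by an almost surely positive variable. Since $g_\psi(t)\le1+t$, on $\{T^*_{m,\psi}<\infty\}$ both sequences of summands are $O(i)$.

Let $\gamma<0$ and $M\ge1$. Since $f$ is positive and continuous,
$$P\{|y_{i-1}|\le1/(Mi),\ |y_i|\ge1\mid\mathcal F_{i-2}\}\ge c_1(Mi)^{-1}1\{|y_{i-2}|\le1\}.$$
By the ergodic theorem, these bounds have an infinite sum over even $i$, almost surely. The conditional Borel–Cantelli lemma gives $|d_i|\ge Mi$ infinitely often. As $M$ is arbitrary, the first sequence is not $O(i)$.

Let $\gamma\ge0$. By (B.3) and the limits of $X$, $y_{i-1}^2/i\to\infty$ in probability. As $d_i$ has a bounded conditional density, $y_{i-1}^2|d_i-\widehat\beta_m(\infty)|/i\to\infty$ in probability too. So the second sequence is almost surely not $O(i)$. ∎

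*Proof of Theorem 4.1.* The value $y_0$ is fixed, $\bar y_0\to\infty$ in probability, and $|y_m|\le m^C\bar y_0$ with probability tending to one. Hence $\log\bar u_m=\log\bar y_0+O_P(\ell)$. The limiting paths $\gamma t$ and $\varsigma|W(t)|$ spend zero time at their maximum over $[0,1]$. By (B.3), it follows that $V^0(\bar u_m)=o_P(m)$. Since $w_u\le1$ and $\widehat\beta_m(u)$ minimises the weighted sum of squares, at $u=\bar u_m$ we have
$$m\widehat s_m^{\,2}(u)\le\sum_{i\le m}w_u(y_{i-1})(d_i-\beta_0)^2\le2\Big(V^0(u)\sum_{i\le m}\epsilon_{i,1}^4\Big)^{1/2}+\frac2{u^2}\sum_{i\le m}\epsilon_{i,2}^2=o_P(m).$$

The maxima of the limiting path over $[0,1]$ and over $[1,1+m_0]$ differ almost surely. If the first is larger, (B.4) gives $T_{m,\psi}(\bar u_m)\to0$.

Suppose the second is larger, and cut the monitoring period into $n$ equal stretches. Outside an event whose limiting probability vanishes as $n\to\infty$, there is a stretch on which $|y_{i-1}|\ge\exp(m^{1/3})\bar u_m$ throughout. On it, uniformly in $i$,
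$$\widehat e_i(\bar u_m)=\epsilon_{i,1}+\beta_0-\widehat\beta_m(\bar u_m)+o_P(1/m).$$
Subtracting the sums over two equal halves of the stretch removes the constant. For each of the $n$ stretches, the corresponding difference of sums of $\epsilon_{i,1}$, divided by $\sqrt m$, has a nondegenerate normal limit. So $m^{-1/2}\max_kZ_m(k;\bar u_m)$ is bounded away from zero in probability on this event, and $T_{m,\psi}(\bar u_m)\to\infty$. ∎

*Proof of Theorem 4.2.* Let $\gamma<0$. Then $\widehat u_m=\widetilde u_m$ with probability tending to one. Uniformly over $u$ in a compact neighbourhood of $u_0$ and over $k\le m^*$, (A.3) applied to dyadic ranges gives
$$|S_k|+|\partial_vS_k|=O_P(\ell^{1/2})\sqrt k,\qquad|S^0|+|\partial_vS^0|=O_P(\sqrt m).$$
By Lemma A.5 and $|\partial_vh_u|\le2|h_u|$, the ratio $V_k/V^0$ and its derivative are $O_P(1)k/m$, and $s/\widehat s_m$ and its derivative are $O_P(1)$. Since $m^{1/2}g_\psi(k/m)\ge\sqrt k$, (A.1) shows that $T_{m,\psi}$ is Lipschitz near $u_0$, with constant $O_P(\ell^{1/2})$. This proves the claim.

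Let $\gamma\ge0$. For large $m$ we have $\ell^{-2}\le\widehat u_m\le\ell^2$. A centred random walk with finite positive variance stays below $x\ge0$ for $i$ steps with probability at most $C(1+x)i^{-1/2}$ (Kozlov, 1976). The same bound then holds with a positive drift. By time reversal and the density bound used for (B.3),
$$P\{|y_i|\le i\}\le P\{X_i\le2\log i\}+C/i\le Ci^{-1/3}.$$
Hence $E(1+|y_i|)^{-1}\le Ci^{-1/3}$.

For $\ell^{-2}\le u\le\ell^2$, the functions $1-w_u$ and $h_u$ and their $v$-derivatives are bounded in modulus by $\ell^C/(1+|y|)$. Consider the martingale differences
$$\Delta_i(u)=(y_i-\beta_0y_{i-1})h_u(y_{i-1})-\epsilon_{i,1}=\epsilon_{i,2}h_u(y_{i-1})-\epsilon_{i,1}(1-w_u(y_{i-1})).$$
Apply the argument for (A.3), and Markov's inequality, on dyadic ranges of $k$. Uniformly over these units and over $k\le m^*$, we obtain
$$k^{-1/2}\Big|\sum_{i=m+1}^{m+k}\Delta_i(u)\Big|+\Big|\frac{V_k(u)}k-1\Big|=O_P(\ell^Cm^{-1/6}).$$
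The same bound holds for the training sums, and for $(m^{-1}\sum_{i\le m}\Delta_i^2(u))^{1/2}$. Thus $T_{m,\psi}(u)$ is uniformly within $O_P(m^{-1/7})$ of the CUSUM statistic for the mean of the $\epsilon_{i,1}$. That statistic does not involve $u$, and the theorem follows. ∎
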